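\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\setenumerate{label={\normalfont(\roman*)},leftmargin=8mm,itemsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calP}{\mathcal P}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Recognizing $0/1$ slack matrices through $k$-products with $k$ unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aprile, Conforti, Faenza, Fiorini, Huynh and Macchia conjectured that the slack matrices of $2$-level polytopes can be recognized in polynomial time. Their approach is to decompose the input into $k$-products, which correspond to glued products of polytopes, and their algorithm is polynomial when $k$ is constant. We remove the restriction on $k$.

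Our main result is a polynomial time algorithm that replaces a $0/1$ matrix $S$ by a list of $0/1$ matrices, all of which are slack matrices if and only if $S$ is. If $S$ is a slack matrix of a polytope $P$, then for \emph{every} decomposition of $P$ into glued products, with no bound on $k$, each matrix in the list is a slack matrix of a face of a single factor. It follows that polynomial time recognition passes from any hereditary class of $2$-level polytopes to its closure under glued products. This applies, for instance, to all polytopes glued together from stable set polytopes of perfect graphs, totally unimodular $2$-level polytopes, and $2$-level polytopes of bounded dimension.

The algorithm does not find a decomposition, and we show that this cannot be expected: deciding whether a $0/1$ slack matrix is a $k$-product for some $k$ is NP-complete.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

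A decomposition theorem usually becomes a recognition algorithm in two steps: one finds the decomposition, and one tests the pieces. Totally unimodular matrices are recognized in this way~\cite{Seymour}, and so are many classes of graphs, by means of clique cut-sets~\cite{Tarjan}. This paper is about a decomposition of polytopes for which the first step is NP-hard, but the second can be carried out all the same.

Let $P$ be a polytope with vertices $v_1,\dots,v_n$, described within its affine hull by inequalities $A_ix\leq b_i$ for $i\in[m]:=\{1,\dots,m\}$. The $m\times n$ matrix with entries $b_i-A_iv_j$ is a \emph{slack matrix} of $P$~\cite{Yannakakis}. It is \emph{non-redundant} if its rows correspond bijectively to the facets of $P$. The polytope is \emph{$2$-level} if it has a $0/1$ slack matrix. Recognizing slack matrices is equivalent to deciding whether a list of vertices and a list of inequalities describe the same polytope~\cite{GGKPRT,KP}. Aprile, Conforti, Faenza, Fiorini, Huynh and Macchia~\cite[Conjecture~3]{ACFFHM} conjectured that this can be done in polynomial time for $0/1$ matrices, and proposed to decompose the input by the following operations.

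The \emph{$1$-product} of two matrices has one column for each way of placing a column of the first on top of a column of the second. A matrix $S$ is a \emph{$k$-product} if its rows can be partitioned into two sets $R_1,R_2$ and $k-1$ \emph{special rows} with two properties. First, on the special rows the columns of $S$ take exactly the values $\mathbf 0,e_1,\dots,e_{k-1}$. Second, within each of these $k$ groups of columns, the remaining rows form a $1$-product with respect to $R_1,R_2$. Putting the $k$ matrices on $R_i$ side by side and appending the special rows gives a factor of $S$. Both factors are required to have fewer rows and fewer columns than $S$.

The geometric counterpart goes back to Margot~\cite{Margot}; see also~\cite{KKT}. Write $V(P)$ for the vertex set of $P$. Let $\pi_1,\pi_2$ be affine maps that send $V(P_1)$ and $V(P_2)$ onto the vertex set of a simplex with $k$ vertices. The \emph{glued product} of $P_1$ and $P_2$ is
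\[
P_1\times_kP_2:=\conv\{(x,y)\in V(P_1)\times V(P_2):\pi_1(x)=\pi_2(y)\}.
\]
It is \emph{proper} if it has more vertices than each of $P_1,P_2$. The simplicial glued products of~\cite{ACFFHM} are those in which $k-1$ of the barycentric coordinates define facets of $P_1$ and $P_2$. We do not impose this condition. A \emph{decomposition} of $P$ with \emph{factors} $Q_1,\dots,Q_r$ is a way of obtaining $P$, up to affine isomorphism, from $Q_1,\dots,Q_r$ by repeated glued products. Each step may use its own $k$ and its own maps.

It is shown in~\cite{ACFFHM}, extending~\cite{ACFFHM20}, that $k$-products can be recognized in time $O(m^{k+3}(m+n))$. However, large values of $k$ occur naturally. A clique cut-set of size $k-1$ in a graph, for example, makes its stable set polytope a glued product $P_1\times_kP_2$. Our main result handles all values of $k$, and all decompositions, at once.

\begin{thm}\label{thm:main}
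There is a deterministic algorithm, polynomial in $m$ and $n$, that takes $S\in\{0,1\}^{m\times n}$ and either correctly reports that $S$ is not a slack matrix, or outputs $0/1$ matrices $S_1,\dots,S_t$, with $t\leq n$, such that:
\begin{enumerate}
\item $S$ is a slack matrix if and only if each of $S_1,\dots,S_t$ is a slack matrix.
\item Suppose that $S$ is a slack matrix of $P$, and let $Q_1,\dots,Q_r$ be the factors of any decomposition of $P$. Then for each $i\in[t]$ there is $j\in[r]$ such that $S_i$ is a slack matrix of a face of $Q_j$. This face can be chosen to contain any prescribed vertex of $Q_j$.
\end{enumerate}
\end{thm}

Call a class $\calC$ of $2$-level polytopes \emph{hereditary} if each member has a vertex such that all faces containing that vertex belong to $\calC$. Call it \emph{tractable} if some polynomial time algorithm accepts every $0/1$ slack matrix of a member of $\calC$, and accepts nothing but slack matrices. The conjecture above says that the class of all $2$-level polytopes is tractable.

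\begin{cor}\label{cor:closure}
If $\calC$ is hereditary and tractable, then its closure under glued products is tractable. In particular, for each constant $w$, this holds for the class $\calC$ consisting of:
\begin{enumerate}
\item the stable set polytopes of perfect graphs;
\item the polytopes $\{x:Ax\leq b\}$ with $A$ totally unimodular, $b$ integral, and all slacks at vertices in $\{0,1\}$;
\item the $2$-level polytopes of dimension at most $w$.
\end{enumerate}
\end{cor}

Class (ii) contains the order polytopes, the Birkhoff polytopes and the hypersimplices. The $2$-level matroid base polytopes are glued products of hypersimplices~\cite{GS}, so the closure contains both families treated in~\cite{ACFFHM}.

The obvious route to Theorem~\ref{thm:main} would be to compute a decomposition of $P$. Our second result shows that this route is closed, unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
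Deciding whether a $0/1$ matrix is a $k$-product for some $k$ is NP-complete, even if the matrix is a non-redundant slack matrix. It is also NP-hard to decide whether a $2$-level polytope, given by its slack matrix, is affinely isomorphic to a proper glued product.
\end{thm}

The two theorems are compatible because our algorithm may also break up a polytope that has no proper decomposition. It has two phases. The first repeatedly finds a $0/1$ vector in the row space whose support is a $1$-product, and pulls the factors apart:
\[
\begin{pmatrix} x&a&a&b&b\\ y&c&d&c&d\\ 0&1&1&1&1\end{pmatrix}
\quad\longrightarrow\quad
\begin{pmatrix} x&a&b&0&0\\ y&0&0&c&d\\ 0&1&1&0&0\\ 0&0&0&1&1\end{pmatrix}.
\]
For stable set polytopes, one such vector is the coordinate of a vertex whose non-neighbors induce a disconnected graph, as in the star-cutsets of Chv\'atal~\cite{Chvatal85}. The key fact is that if the support is chosen \emph{inclusion-wise maximal}, then this step is compatible with every decomposition, even though we know none of them.

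The pieces left by the first phase need not be faces of $P$. The second phase enlarges each of them to a face, without leaving the factor that contains it. For this we use the notion of a \emph{cut} of an exponential family, due to Barndorff-Nielsen~\cite{BN}; for contingency tables it corresponds to collapsibility~\cite{AE}. We show that the smallest cut containing a given subspace can be computed in polynomial time, by repeated weighted least squares.

We do not settle the conjecture of~\cite{ACFFHM}, and Theorem~\ref{thm:main} is limited to $0/1$ matrices. Note also that the algorithm of Corollary~\ref{cor:closure} certifies that its input is a slack matrix, and not that the polytope belongs to the closure of $\calC$. In algebraic statistics, glued products are known as toric fiber products of codimension zero~\cite{Sullivant}; see~\cite{CHP} for their use in decomposing models with $0/1$ design matrices. For $k=1$, Higashitani, Padrol and Sanyal~\cite{HPS} recently showed that the Cartesian factorization of a $0/1$-polytope is also its unique decomposition into indecomposable Minkowski summands.

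\smallskip
\noindent\textbf{Paper Outline.} Section~\ref{sec:prelim} describes glued products in terms of row spaces. Section~\ref{sec:alg} gives the two phases of the algorithm. Section~\ref{sec:recog} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:closure}, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{Slack matrices, products, and gluings}\label{sec:prelim}

We assume that the input has at least two columns and that its columns are distinct. We view each row as a function on the set of columns, and we write $\col(S)$ for this set.

\begin{thm}[Gouveia \emph{et al.}~\cite{GGKPRT}]\label{thm:char}
Let $S\in\{0,1\}^{m\times n}$ have $n\geq2$ distinct columns, and let $W$ be its row space. The following are equivalent:
\begin{enumerate}
\item $S$ is a slack matrix;
\item $\conv(\col(S))=\aff(\col(S))\cap\R^m_+$;
\item $\one\in W$, and every nonnegative function in $W$ is a conic combination of rows of $S$.
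\end{enumerate}
In this case, the polytopes with slack matrix $S$ are those affinely isomorphic to $\conv(\col(S))$.
\end{thm}

If $S$ is a slack matrix, then every $0/1$ function $\gamma\in W$ is a sum of rows with pairwise disjoint supports. Indeed, if $\gamma\neq0$, then by (iii) the support of some nonzero row lies in that of $\gamma$. We subtract this row and repeat.

A \emph{configuration} is a pair $(V,W)$, where $V$ is a nonempty finite set and $W\subseteq\R^V$ is a subspace that contains $\one$, separates the points of $V$, and is spanned by $0/1$ functions. A $0/1$ matrix with row space $W$ \emph{represents} $(V,W)$. We may think of $V$ as the vertex set of a $0/1$-polytope, and of $W$ as the space of affine functions on it.

Let $F\subseteq V$ be nonempty. Apart from constant rows, the submatrix with column set $F$ is a $1$-product of matrices that have at least two columns and are not themselves $1$-products. This factorization is unique and can be computed in polynomial time~\cite[Theorem~16 and Lemma~17]{ACFFHM}. We write $F=C_1\times\dots\times C_s$ and call the $C_i$ the \emph{factors} of $F$. We say that $F$ is \emph{reducible} if $s\geq2$.

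On $F$, each $g\in W$ has the form $g_1(c_1)+\dots+g_s(c_s)$. It is \emph{constant along} $C_i$ if $g_i$ is constant. A $0/1$ function is constant along all factors but at most one, since otherwise it would take three values. Hence the factors of $F$ do not depend on the representing matrix. Moreover, if two $0/1$ functions vary along different factors, then their supports meet. This gives the following.

\begin{lem}\label{lem:onefactor}
Given $0/1$ functions in $W$ with pairwise disjoint supports, there is at most one factor of $F$ along which any of them is non-constant. \qed
\end{lem}

A \emph{product function} is a nonzero $0/1$ function in $W$ whose support is reducible. It is \emph{maximal} if its support is not strictly contained in that of another product function.

We need a slight extension of the glued product. Let $(V_1,W_1)$ and $(V_2,W_2)$ be configurations, and let $k\geq0$. Suppose that each $W_i$ contains nonzero $0/1$ functions $z_1,\dots,z_k$ with disjoint supports $V_i^1,\dots,V_i^k$, and let $V_i^0$ be the rest of $V_i$. Put
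\[
V:=V_1^0\ \sqcup\ V_2^0\ \sqcup\ (V_1^1\times V_2^1)\ \sqcup\dots\sqcup\ (V_1^k\times V_2^k),
\]
and call these sets the \emph{blocks}. We regard $g\in W_1$ as a function on $V$ by evaluating it at the first coordinate and setting it to zero on $V_2^0$. We do likewise for $W_2$. The two functions named $z_j$ then coincide. With $W:=W_1+W_2$, we call $(V,W)$ the \emph{gluing} of the two configurations. The indicator function of each block lies in $W$, so $(V,W)$ is again a configuration.

\begin{lem}\label{lem:gluing}
In a gluing, the following hold.
\begin{enumerate}
\item $W_1\cap W_2$ is spanned by $z_1,\dots,z_k$.
\item Every nonnegative function in $W$ is the sum of a nonnegative function in $W_1$ and a nonnegative function in $W_2$.
\item Let $\gamma\in W_1$ be a nonzero $0/1$ function, with support $F_1$ in $V_1$ and support $F$ in $V$. Every factor of $F_1$ along which $z_1,\dots,z_k$ are constant is a factor of $F$. In particular, every product function of $(V_1,W_1)$ is a product function of $(V,W)$.
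\end{enumerate}
\end{lem}

\begin{proof}
(i) A function in $W_1\cap W_2$ vanishes on $V_1^0$ and $V_2^0$, and is constant on every other block.

(ii) Write the function as $g_1+g_2$ with $g_i\in W_i$. Then move $\sum_j(\min_{V_2^j}g_2)z_j$ from $g_2$ to $g_1$.

(iii) Write $F_1=C\times G$, where $C$ is the given factor. The values of $z_1,\dots,z_k$ are determined by the coordinate in $G$. So $F=C\times G'$, where $G'$ arises from $G$ by pairing each point on which $z_j=1$ with all points of $V_2^j$. If $F_1$ is reducible, then such a factor $C$ exists by Lemma~\ref{lem:onefactor}, and $|G'|\geq|G|\geq2$.
\end{proof}

A \emph{gluing tree} for $(V,W)$ is a rooted binary tree of configurations with root $(V,W)$, in which each inner node is a gluing of its two children. The function spaces at the leaves, viewed as subspaces of $W$, are its \emph{leaf spaces}.

Every decomposition of a $0/1$-polytope gives a gluing tree. Indeed, $P_1\times_kP_2$ is the case $V_1^0=V_2^0=\emptyset$, where $z_1,\dots,z_k$ are the barycentric coordinates on the simplex. We only need to check that the space $W_1$ of affine functions on $P_1$ is spanned by $0/1$ functions. Fix $p_j\in V_2^j$ for each $j$. Evaluating at the points $(u,p_j)$, $u\in V_1^j$, gives a linear map from $W$ onto $W_1$, and it sends $0/1$ functions to $0/1$ functions.

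\section{Algorithms}\label{sec:alg}

In this section $S$ is an $m\times n$ matrix representing a configuration $(V,W)$.

\subsection{Splitting along maximal product functions}

Let $\gamma$ be a product function with support $F=C_1\times\dots\times C_s$. Put
\[
V':=(V\setminus F)\sqcup C_1\sqcup\dots\sqcup C_s,
\]
and define a linear map $\rho:\R^{V'}\to\R^V$ by
\[
\rho(g)(v):=g(v)\quad\text{for }v\notin F,\qquad
\rho(g)(c_1,\dots,c_s):=g(c_1)+\dots+g(c_s).
\]
With $W':=\rho^{-1}(W)$, we call $(V',W')$ the \emph{split} of $(V,W)$ along $\gamma$. Let $\gamma_i$ be the indicator function of $C_i$ in $V'$. Then $\rho(\gamma_i)=\gamma$, and the kernel of $\rho$ consists of the functions $\sum_i\tau_i\gamma_i$ with $\sum_i\tau_i=0$.

For $g\in W$, let $\hat g$ be the unique function on $V'$ that has minimum zero on each $C_i$ and satisfies $\rho(\hat g)=g-(\min_Fg)\gamma$. If $g$ is a $0/1$ function, then so is $\hat g$. Let $S'$ be the matrix whose rows are $\gamma_1,\dots,\gamma_s$ and the functions $\hat a$, where $a$ runs over the rows of $S$.

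\begin{lem}\label{lem:split}
The pair $(V',W')$ is a configuration represented by $S'$, and:
\begin{enumerate}
\item $|V'|\leq|V|$ and $|V'|-\dim W'<|V|-\dim W$;
\item $\rho$ maps the nonnegative functions in $W'$ onto the nonnegative functions in $W$;
\item if $S$ is a slack matrix, then so is $S'$.
\end{enumerate}
\end{lem}

\begin{proof}
The span of the rows of $S'$ contains $\ker\rho$ and is mapped onto $W$, so it equals $W'$. These rows separate the points of $V'$. Also $\rho(\one)=\one+(s-1)\gamma\in W$, so $\one\in W'$.

(i) Put $n_i:=|C_i|\geq2$. Then $|V|-|V'|=\prod_in_i-\sum_in_i\geq0$ and $\dim W'=\dim W+s-1$.

(ii) Clearly $\rho$ preserves nonnegativity. If $g\geq0$, then $g=\rho(\hat g+(\min_Fg)\gamma_1)$.

(iii) Let $g'\in W'$ be nonnegative. After subtracting nonnegative multiples of the $\gamma_i$, we may assume that $g'$ vanishes at some $c_i\in C_i$ for each $i$. Then $\rho(g')$ is nonnegative and vanishes at $c=(c_1,\dots,c_s)$. So $\rho(g')=\sum_a\lambda_aa$, where $\lambda_a>0$ and each row $a$ in the sum vanishes at $c$. For these rows, $\rho(\hat a)=a$ and $\hat a$ vanishes at every $c_i$. Thus $g'-\sum_a\lambda_a\hat a$ lies in $\ker\rho$ and vanishes at every $c_i$, so it is zero. Now apply Theorem~\ref{thm:char}.
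\end{proof}

There may be exponentially many $0/1$ functions in $W$, but a greedy search suffices.

\begin{lem}\label{lem:search}
There is a polynomial time algorithm that outputs either a product function or nothing. If $S$ is a slack matrix and a product function exists, then it outputs a maximal one.
\end{lem}

\begin{proof}
Test each nonzero row, and each sum of two nonzero rows with disjoint supports. If one of them is a product function $\gamma$, repeat the following as long as possible: find a nonzero row $a$ whose support is disjoint from that of $\gamma$ and for which $\gamma+a$ is a product function, and replace $\gamma$ by $\gamma+a$.

Suppose that $S$ is a slack matrix, and let $\gamma^*$ be a product function. Consider any expression $\gamma^*=f_1+\dots+f_r$ with $r\geq2$ as a sum of nonzero $0/1$ functions in $W$. By Lemma~\ref{lem:onefactor}, the support of $\gamma^*$ can be written as $A\times R$ with $|R|\geq2$, so that each $f_i$ has support $A_i\times R$. Hence $f_1+f_2$ is a product function.

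Taking the $f_i$ to be rows shows that the initial test succeeds. If the support of $\gamma^*$ strictly contains that of the current $\gamma$, take $f_1=\gamma$ and let the other $f_i$ be rows. This shows that the loop does not stop at $\gamma$.
\end{proof}

The next lemma is the heart of the paper.

\begin{lem}\label{lem:key}
Let $(V,W)$ be a gluing of $(V_1,W_1)$ and $(V_2,W_2)$, and let $(V',W')$ be its split along a maximal product function $\gamma$. Then $(V',W')$ is a gluing of configurations $(V_1',W_1')$ and $(V_2',W_2')$ with the following property. For each $i$, either $(V_i',W_i')=(V_i,W_i)$ and $\rho$ restricts to the identity on $W_i'$, or $(V_i',W_i')$ is the split of $(V_i,W_i)$ along a maximal product function and $\rho$ restricts to the map of that split.
\end{lem}

\begin{proof}
Represent $(V,W)$ by a matrix whose rows lie in $W_1\cup W_2$, and let $F$ be the support of $\gamma$. Let $T_1$ be the set of factors of $F$ along which all functions in $W_2$ are constant. Define $T_2$ in the same way using $W_1$. Call the remaining factors \emph{crossing}.

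\smallskip
\noindent\emph{Step 1. If $F$ lies in one block, then no factor is crossing. Otherwise exactly one is.}

The block indicators are constant along every factor in $T_1\cup T_2$. Conversely, suppose they are constant along a factor $C$, and let $D$ be a block that meets $F$. Then $C$ is a factor of $F\cap D$. If $D=V_1^0$, then $W_2$ vanishes on $D$, so $C\in T_1$. The case $D=V_2^0$ is symmetric. If $D=V_1^j\times V_2^j$, then the $0/1$ function $\gamma$ depends on only one of the two coordinates on $D$. Hence $F\cap D$ is the product of a subset of $V_1^j$ and a subset of $V_2^j$. By uniqueness, $C$ is a factor of one of these, so $C\in T_1\cup T_2$. The claim now follows from Lemma~\ref{lem:onefactor}.

\smallskip
\noindent\emph{Step 2. If $T_i\neq\emptyset$, then $\gamma\in W_i$. The factors of its support in $V_i$ are the members of $T_i$, together with the projection of the crossing factor if there is one.}

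Let $i=1$ and $C\in T_1$. The set $F$ misses $V_2^0$, because $W_1$ vanishes on that block and varies along $C$. Let $F_1$ be the projection of $F$ to $V_1$. Write $\gamma=g_1+g_2$ with $g_1\in W_1$ and $g_2\in W_2$. The indicator function of $F_1$ is
\[
\bar\gamma:=g_1+\sum_{j}\Big(\max_{V_2^j}g_2\Big)z_j\in W_1 .
\]
Now $C$ is a factor of $F_1$ along which the $z_j$ are constant. By Lemma~\ref{lem:gluing}(iii), it is a factor of the support of $\bar\gamma$ in $V$. This support contains $F$, so it has more than $|C|$ points and is reducible. By maximality, $\gamma=\bar\gamma\in W_1$.

The set $F_1$ is the product of the members of $T_1$ and the projection of the crossing factor, if any. Some $z_j$ varies on this projection, so it has at least two points. If it were reducible, then by Lemma~\ref{lem:onefactor} the $z_j$ would be constant along one of its factors. By Lemma~\ref{lem:gluing}(iii), that would be a factor of $F$ properly contained in the crossing factor, which is impossible.

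\smallskip
\noindent\emph{Step 3. The new gluing.}

Since $F$ has at least two factors, we may assume by Step~1 that $T_1\neq\emptyset$. Whenever $\gamma$ is a product function of $(V_i,W_i)$, it is a maximal one, by Lemma~\ref{lem:gluing}(iii).

Suppose first that $T_2\neq\emptyset$ and no factor is crossing. Then $\gamma\in W_1\cap W_2$ and $F$ lies in one block, so $\gamma=z_j$ for some $j$. The factors of $V_i^j$ are the members of $T_i$. Let $(V_i',W_i')$ be the split of $(V_i,W_i)$ along $z_j$ if $|T_i|\geq2$, and let it be $(V_i,W_i)$ otherwise. Glue these along the remaining $k-1$ functions, which we extend by zero on the split-off factors. The resulting set is $V'$.

In all other cases, let $C^*$ be the crossing factor. If there is none, let $C^*$ be any factor and remove it from $T_1$, which remains nonempty. Let $C_i^*$ be the projection of $C^*$ to $V_i$. If $T_i\neq\emptyset$, let $(V_i',W_i')$ be the split of $(V_i,W_i)$ along $\gamma$; by Step~2, the split-off factors are $C_i^*$ and the members of $T_i$. Define $z_j$ on $V_i'$ by keeping its values on $C_i^*$ and outside the support of $\gamma$, and by setting it to zero on the members of $T_i$. This function lies in $W_i'$, since its image in $W_i$ is $z_j$. If $T_2=\emptyset$, let $(V_2',W_2'):=(V_2,W_2)$. Glue along $z_1,\dots,z_k$.

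The members of $T_i$ then lie in the block $(V_i')^0$, and the points of $V\setminus F$ reappear unchanged. The remaining points form a copy of $C^*$. Indeed, if $T_2=\emptyset$, then $\gamma\in W_1$ shows that $C^*$ arises from $C_1^*$ by pairing each point on which $z_j=1$ with all of $V_2^j$. If $T_2\neq\emptyset$, then $\gamma\in W_1\cap W_2$, so $F$ is a union of blocks $V_1^j\times V_2^j$. Then $C^*$ consists of all pairs in $C_1^*\times C_2^*$ that agree on $z_1,\dots,z_k$. So the resulting set is again $V'$.

In each case, the definitions show that $\rho$ restricts to the stated map on $W_i'$, and hence maps $W_1'+W_2'$ onto $W$. Moreover, $W_1'+W_2'$ contains the indicator function of each factor of $F$, and hence contains $\ker\rho$. Therefore $W_1'+W_2'=W'$.
\end{proof}

There is a unique finest partition of $V$ such that $W$ is the direct sum of the spaces of its functions supported on the parts. The parts are the connected components of the column matroid of $S$, and can be found by linear algebra. We call the summands the \emph{component spaces}.

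\begin{lem}\label{lem:end}
If $(V,W)$ has no product function, then for every gluing tree, each component space is contained in a leaf space.
\end{lem}

\begin{proof}
We use induction on the tree. Consider the gluing at the root. No $z_j$ is a product function, so for each $j$ we have $|V_1^j|=1$ or $|V_2^j|=1$. Let $Y_1$ be the union of $V_1^0$ and the blocks with $|V_2^j|=1$, and let $Y_2:=V\setminus Y_1$.

On $Y_2$, every function in $W_1$ is a combination of the $z_j$ whose blocks lie in $Y_2$. The symmetric statement holds on $Y_1$ for $W_2$. It follows that $W=W^1\oplus W^2$, where $W^i$ consists of the functions in $W$ supported on $Y_i$, and that $W^i\subseteq W_i$. Moreover, $V_i$ consists of a copy of $Y_i$ and of single points $V_i^j$, whose indicator functions $z_j$ lie in $W_i$. Hence every component space of $(V,W)$ is a component space of some $(V_i,W_i)$. By Lemma~\ref{lem:gluing}(iii), this configuration has no product function, so the induction hypothesis applies.
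\end{proof}

\begin{prop}\label{prop:phase1}
In polynomial time one can compute subspaces $U_1,\dots,U_t$ of $W$, with $t\leq n$, such that:
\begin{enumerate}
\item every nonnegative function in $W$ is a sum of nonnegative functions from $U_1,\dots,U_t$;
\item if $S$ is a slack matrix, then for every gluing tree for $(V,W)$, each $U_i$ is contained in a leaf space.
\end{enumerate}
\end{prop}

\begin{proof}
As long as Lemma~\ref{lem:search} returns a product function, split along it. By Lemma~\ref{lem:split}(i), there are at most $n$ rounds. All matrices that occur are $0/1$ matrices with at most $n$ columns and $m+n^2$ rows. Let $U_1,\dots,U_t$ be the images of the final component spaces under the composition of the maps $\rho$.

A nonnegative function in the final configuration is the sum of its restrictions to the components. So (i) follows from Lemma~\ref{lem:split}(ii).

If $S$ is a slack matrix, then so are all the intermediate matrices. Hence every split is along a maximal product function, and the final configuration has no product function. Apply Lemma~\ref{lem:key} from the root downwards. After each split it yields a gluing tree whose leaf spaces are mapped by $\rho$ into those of the previous tree. Lemma~\ref{lem:end} now gives (ii).
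\end{proof}

\subsection{Computing the smallest cut}

For a subspace $U\subseteq W$, write $u\sim_Uv$ if every function in $U$ agrees on $u$ and $v$. We call $U$ a \emph{cut} if $\one\in U$ and, for every $g\in W$, the function
\[
v\longmapsto\log\sum_{u\sim_Uv}e^{g(u)}
\]
belongs to $U$. Differentiating in a direction $h\in W$ shows that the conditional expectation of $h$ given the classes of $\sim_U$, with respect to the weights $e^g$, also belongs to $U$. In particular, a cut contains every function in $W$ that is constant on its classes.

\begin{lem}\label{lem:leafcut}
The leaf spaces of a decomposition are cuts.
\end{lem}

\begin{proof}
Consider one glued product, and let $g=g_1+g_2$ with $g_i\in W_i$. For $U=W_1$, the function above equals $g_1+\sum_jz_j\log\sum_{p\in V_2^j}e^{g_2(p)}$, which lies in $W_1$. By summing in two stages, we see that a cut of $(V_1,W_1)$ is also a cut of $(V,W)$. The claim follows by induction.
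\end{proof}

Let $\min_Ug$ denote the function whose value at $v$ is the minimum of $g$ over the class of $v$.

\begin{prop}\label{prop:phase2}
Given a subspace $U_0\subseteq W$, one can compute in polynomial time the smallest cut $U$ containing $U_0$, together with a family of $0/1$ functions $z_A\in U$ with the following property. If $g=\sum_a\lambda_aa$ is a linear combination of the rows of $S$, then $\min_Ug$ is a linear combination of the $z_A$. Its coefficients are nonnegative if $\lambda\geq0$.
\end{prop}

\begin{proof}
We maintain a partition $\calP$ of $V$, starting with the classes of $\sim_{U_0}$. We refine it only by level sets of functions that belong to every cut containing $U_0$.

Introduce a variable $t_a$ for each row $a$. For $K\in\calP$, put
\[
Z_K:=\sum_{v\in K}\prod_at_a^{a(v)}.
\]
This polynomial has degree at most one in each variable. So in any factorization of $Z_K$ the factors use disjoint sets of variables, which gives a $1$-product decomposition of $K$. Hence the irreducible factors of $Z_K$ are the variables $t_a$ for which $a=1$ on $K$, together with one polynomial with $0/1$ coefficients for each factor of $K$. They can be computed in polynomial time.

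Let $\calA$ be the set of all irreducible polynomials obtained in this way, so that $|\calA|\leq m+n$. For $A\in\calA$, let $z_A$ be the indicator function of the union of the classes $K$ for which $A$ divides $Z_K$. For $v\in K$ and positive $t$,
\begin{equation}\label{eq:logZ}
\log Z_K(t)=\sum_{A\in\calA}z_A(v)\log A(t).
\end{equation}

\smallskip
\noindent\emph{Termination.} Suppose that every $z_A$ lies in $W$. Let $U$ consist of the functions in $W$ that are constant on the classes of $\calP$. By the way $\calP$ was built, the classes of $\sim_U$ are exactly those of $\calP$, and $U_0\subseteq U$. Every $g\in W$ has the form $\sum_a(\log t_a)a$, so~\eqref{eq:logZ} shows that $U$ is a cut. If $L$ is any cut containing $U_0$, then each function in $U$ is constant on the classes of $\sim_L$, so $U\subseteq L$. Finally,
\[
\min\nolimits_U\sum_a\lambda_aa=\sum_{A\in\calA}z_A\min_p\,\lambda\cdot p,
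\]
where $p$ runs over the exponent vectors of the monomials of $A$. This is the required property.

\smallskip
\noindent\emph{Refinement.} Suppose that $z_A\notin W$ for some $A\in\calA$. For positive $t$, give $v\in V$ the weight $\prod_at_a^{a(v)}$. With respect to these weights, let $E_t$ be the conditional expectation given $\calP$, and let $\Pi_t$ be the orthogonal projection onto $W$. We first find $t$ and a row $a$ with $E_ta\notin W$.

Choose $\kappa\in\R^V$ orthogonal to $W$ in the standard inner product, with $\kappa\cdot z_A\neq0$. Let $\tau=t_a$ be a variable that occurs in $A$. Write each $B\in\calA$ as $\alpha_B+\beta_B\tau$, where $\alpha_B$ and $\beta_B$ do not involve $\tau$. For $B\neq A$, the polynomial $\alpha_A\beta_B-\alpha_B\beta_A$ is nonzero. Otherwise we would have $\beta_BA=\beta_AB$, so the irreducible polynomial $A$ would divide $\beta_A$ or $B$, and both are impossible.

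These polynomials have at most $2n^2$ monomials each, and degree at most two in each variable. So we can fix the variables other than $\tau$ one at a time, to integers in $[2|\calA|+1]$, in such a way that they all remain nonzero. Differentiating~\eqref{eq:logZ} gives
\[
\kappa\cdot E_ta=\tau\sum_{B\in\calA}(\kappa\cdot z_B)\frac{\beta_B}{\alpha_B+\beta_B\tau}.
\]
As a function of $\tau$, the sum has a pole at $-\alpha_A/\beta_A$, since only the term $B=A$ is singular there. It is therefore a nonzero rational function, and its numerator has degree at most $|\calA|$. So it is nonzero for some $\tau\in[|\calA|+1]$. For this choice of $t$ we have $E_ta\notin W$.

Next, there is a class $K$ such that $\Pi_t\one_K$ is not constant on the classes of $\calP$. Otherwise the image of $E_t$ would be invariant under $\Pi_t$, so these two orthogonal projections would commute. This would give $E_ta=E_t\Pi_ta=\Pi_tE_ta\in W$. We refine $\calP$ by the level sets of $\Pi_t\one_K$.

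To justify this refinement, let $L$ be a cut containing $U_0$. Let $E^L_t$ be the conditional expectation given the classes of $\sim_L$. It maps $W$ into $L\subseteq W$, so it commutes with $\Pi_t$. By induction, $K$ is a union of classes of $\sim_L$. Therefore
\[
\Pi_t\one_K=\Pi_tE_t^L\one_K=E_t^L\Pi_t\one_K\in L.
\]

There are fewer than $n$ refinements. Each is computed from $S$ and the current partition alone, using numbers of polynomial size.
\end{proof}

\section{Recognizing slack matrices of glued products}\label{sec:recog}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the row space $W$ of $S$ does not contain $\one$, we reject. Otherwise, compute $U_1,\dots,U_t$ by Proposition~\ref{prop:phase1}. For each $i$, use Proposition~\ref{prop:phase2} to compute the smallest cut $\bar U_i$ containing $U_i$, and its functions $z_A$. By linear programming, test whether each of these functions is a conic combination of rows of $S$. If one is not, we reject, which is correct by Theorem~\ref{thm:char}.

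Let $S_i$ be the matrix whose rows are the functions $z_A$ of $\bar U_i$, with one column for each class of $\sim_{\bar U_i}$. Every $g\in\bar U_i$ satisfies $g=\min_{\bar U_i}g$, so the row space of $S_i$ is $\bar U_i$. We output those $S_i$ that have at least two columns. If $S_i$ has one column, then $\bar U_i$ consists of the constants and its functions $z_A$ equal $\one$.

(i) Suppose that $S$ is a slack matrix, and let $g\in\bar U_i$ be nonnegative. Then $g$ is a conic combination of rows of $S$. By Proposition~\ref{prop:phase2}, $g=\min_{\bar U_i}g$ is a conic combination of rows of $S_i$. So each output matrix is a slack matrix.

Conversely, suppose that each output matrix is a slack matrix. By Proposition~\ref{prop:phase1}(i), every nonnegative $g\in W$ is a sum of nonnegative functions from the spaces $\bar U_i$. Hence $g$ is a conic combination of functions $z_A$, and therefore of rows of $S$. So $S$ is a slack matrix.

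(ii) The decomposition gives a gluing tree. By Proposition~\ref{prop:phase1}(ii), $U_i$ is contained in a leaf space $L$, which is the space of affine functions on some factor $Q_j$. By Lemma~\ref{lem:leafcut}, $L$ is a cut, so $U:=\bar U_i\subseteq L$. We may therefore view $\sim_U$ as an equivalence relation on $V(Q_j)$.

Let $v\in V(Q_j)$. Choose $g\in L$ that takes distinct values at the vertices of $Q_j$ and is smallest at $v$. The function $g-\min_Ug$ lies in $L$ and is nonnegative. It defines a face $F$ of $Q_j$ that contains $v$ and has exactly one vertex in each class of $\sim_U$. For $h\in L$ and small $\varepsilon>0$, the function
\[
\frac{\min_U(g+\varepsilon h)-\min_Ug}{\varepsilon}
\]
lies in $U$ and agrees with $h$ on $V(F)$. So the affine functions on $F$ are exactly the restrictions of the functions in $U$. Thus $F$ is affinely isomorphic to $\conv(\col(S_i))$, and $S_i$ is a slack matrix of $F$.
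\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closure}]
Run the algorithm of Theorem~\ref{thm:main}, and accept if the algorithm for $\calC$ accepts every $S_i$. By part (i) of the theorem, only slack matrices are accepted. Suppose that $S$ is a slack matrix of a polytope glued together from members of $\calC$. By part (ii) and heredity, each $S_i$ is a slack matrix of a member of $\calC$, so $S$ is accepted.

A finite union of hereditary tractable classes is hereditary and tractable. So it remains to consider the three classes separately.

(i) The faces of a stable set polytope that contain the origin are the stable set polytopes of the induced subgraphs. Tractability is~\cite[Theorem~5]{ACFFHM}: one reconstructs the graph from the matrix, and its perfection can be tested by~\cite{CCLSV}.

(ii) This class is closed under taking faces. Given $S$, keep only the rows that define facets of $\conv(\col(S))$. Choose among them rows that form a basis of $W$ together with $\one$, and reject if there are none. Express the other rows as affine functions of the chosen ones. For a member of the class, the coefficient matrix is totally unimodular and the constant terms are integers. This can be tested in polynomial time~\cite{Seymour}. If the test succeeds, then the polyhedron on which all retained rows are nonnegative is integral. We check by linear programming that these rows are at most $1$ on it. We then list its vertices with polynomial delay~\cite{BL}, stopping after $n+1$ of them, and accept if there are exactly $n$.

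(iii) This class is closed under taking faces, and in fixed dimension all facets of $\conv(\col(S))$ can be found by brute force.
\end{proof}

\section{Recognizing $k$-products is NP-complete}\label{sec:hard}

A \emph{matching cut} of a graph is a partition of its nodes into two nonempty sets such that each node has at most one neighbor in the other set. Chv\'atal~\cite{Chvatal84} proved that deciding whether a graph of maximum degree $4$ has a matching cut is NP-complete. Let $G$ be a simple graph of maximum degree at most $4$. We may assume that $G$ is connected and has at least two nodes.

For each node $v$, take a set $\Omega_v=L_v\sqcup M_v$ with $|L_v|=|M_v|=8$, and let $\Omega$ be the disjoint union of these sets. A \emph{pair at $v$} consists of one element of $L_v$ and one element of $M_v$. Fix $p_v\in L_v$. For each ordered pair $(u,v)$ of adjacent nodes, choose an \emph{output} pair $O_{uv}=\{p_u,q_{uv}\}$ at $u$ and an \emph{input} pair $I_{uv}$ at $v$. We choose all these pairs to be disjoint, except that the outputs at $u$ have $p_u$ in common.

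An element of $\Omega$ that lies in no input is a \emph{root}. Each $\Omega_v$ has equally many roots in $L_v$ and in $M_v$, and at least four in each. A \emph{pattern} is a set consisting of one root $r$ and, for every output $O_{uv}$ containing $r$, one element of $I_{uv}$. A pattern has at most one element in each $\Omega_v$. For $p\in\Omega$, let $x_p$ be the indicator function of the patterns that contain $p$.

The matrix $S(G)$ has a column for each pattern, and a row $x_p+x_q$ for each pair $\{p,q\}$ at each node. The rows of $O_{uv}$ and $I_{uv}$ are equal; we keep one copy and regard it as a row at both nodes. This is a $0/1$ matrix with distinct columns, and its numbers of rows and columns are linear in the size of $G$. Let $W$ be its row space.

\begin{lem}\label{lem:SG}
The matrix $S(G)$ is a non-redundant slack matrix, and $x_p\notin W$ for every $p\in\Omega$.
\end{lem}

\begin{proof}
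Call $\lambda\in\R^\Omega$ \emph{consistent} if $\lambda(O_{uv})=\lambda(I_{uv})$ for all adjacent $u,v$. The incidence vector of a pattern is consistent. Conversely, every nonnegative consistent $\lambda$ is a conic combination of such vectors. To see this, give each root $r$ the weight $\lambda_r$, and choose the elements of the relevant inputs independently, with probabilities proportional to $\lambda$.

Partition all roots into pairs, each at a single node. The corresponding rows sum to $\one$, so $\one\in W$. Now let $y\in\aff(\col(S(G)))$ be nonnegative. Its entries are $\lambda_p+\lambda_q$ for some consistent $\lambda$. The vector $\delta_v:=\one_{L_v}-\one_{M_v}$ is consistent and sums to zero on every pair. Since $\min_{L_v}\lambda+\min_{M_v}\lambda\geq0$, we can add multiples of the $\delta_v$ to make $\lambda$ nonnegative, without changing $y$. So $y$ is a conic combination of columns, and since $\one\in W$ it is a convex combination. By Theorem~\ref{thm:char}, $S(G)$ is a slack matrix.

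Both $\one$ and $\one+\delta_v$ are nonnegative and consistent, so $\delta_v$ is a linear combination of incidence vectors of patterns. The same combination of evaluations at patterns vanishes on $W$, and takes the value $\pm1$ on $x_p$ for $p\in\Omega_v$. Hence $x_p\notin W$.

For non-redundancy it suffices to show that the support of one row is never contained in that of another. This is clear for two rows at the same node. Let $p\in\Omega_u$ and $v\neq u$, and suppose that every pattern containing $p$ meets $\Omega_v$. Then $p\in O_{uv}$ or $p\in I_{vu}$. In the first case these patterns use both elements of $I_{uv}$, and in the second they use both elements of $O_{vu}$. So if the support of a row at $u$ lies in that of a row at $v$, then the two pairs are $O_{uv},I_{uv}$ or $I_{vu},O_{vu}$. In either case they give the same row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
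The first problem is in NP, since the two factors and the row and column permutations form a certificate. Let $P:=\conv(\col(S(G)))$. We show that the following are equivalent:
\begin{enumerate}[(a)]
\item $G$ has a matching cut;
\item $S(G)$ is a $k$-product for some $k$;
\item $P$ is affinely isomorphic to a proper glued product.
\end{enumerate}

(a)$\Rightarrow$(b). Let $(Y,\bar Y)$ be a matching cut. Call $O_{uv}$ a \emph{cut output} if $u$ and $v$ lie on different sides. Each node has at most one cut output. For each $v\in Y$, partition the roots in $\Omega_v$ into pairs, using the cut output at $v$ if there is one. The special rows are given by these pairs and by the cut outputs at the nodes of $\bar Y$. They are disjoint pairs of roots, so every column has at most one $1$ in the special rows. Each special row is nonzero, and some root lies in none of these pairs. Let $R_1$ and $R_2$ be the other rows at the nodes of $Y$ and of $\bar Y$, respectively. These two sets are disjoint and nonempty.

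Consider the group of columns of a cut output $O_{uv}$. A pattern in this group is given by two independent choices: an element of $I_{uv}$, and the rest of the pattern, which lies on the side of $u$. So the group is a $1$-product with respect to $R_1,R_2$, and each of its two matrices has at least two columns. In every other group, all patterns lie on the same side of the cut. Such a group is a $1$-product in which one matrix is a single zero column. Since $G$ is connected, there is a cut output, so both factors have fewer columns than $S(G)$.

(b)$\Rightarrow$(c). The polytope $P$ is isomorphic to the glued product of the convex hulls of the columns of the two factors. This product is proper because each factor has fewer columns than $S(G)$.

(c)$\Rightarrow$(a). Let $W=W_1+W_2$ be the corresponding gluing, and put $Z:=W_1\cap W_2$. By properness, $W_1\neq W$ and $W_2\neq W$. Every row defines a facet, so by Lemma~\ref{lem:gluing}(ii) it lies in $W_1$ or in $W_2$. By Lemma~\ref{lem:gluing}(i), $Z$ is closed under pointwise products. It follows that
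\begin{equation}\label{eq:diff}
x_p-x_{p'}\notin Z\qquad\text{for distinct }p,p'\in\Omega_v.
\end{equation}
Indeed, if $d:=x_p-x_{p'}$ were in $Z$, then $x_p=(d+d^2)/2$ would lie in $W$, contrary to Lemma~\ref{lem:SG}.

We claim that the rows at a node $v$ all lie in $W_1$ or all lie in $W_2$. Fix $p\in L_v$. By symmetry, we may assume that $x_p+x_{q_1}$ and $x_p+x_{q_2}$ lie in $W_1$ for two distinct $q_1,q_2\in M_v$. Then $x_{q_1}-x_{q_2}\in W_1$. For any $p'\in L_v$, \eqref{eq:diff} shows that the rows $x_{p'}+x_{q_1}$ and $x_{p'}+x_{q_2}$ are not both in $W_2$. So one of them lies in $W_1$, and hence both do. Thus $x_p-x_{p'}\in W_1$ for all $p'\in L_v$. Now let $q\in M_v$ and $p'\neq p$. By~\eqref{eq:diff} again, one of $x_p+x_q$ and $x_{p'}+x_q$ lies in $W_1$, and hence both do. This proves the claim.

Let $Y$ be the set of nodes whose rows all lie in $W_1$, and let $\bar Y$ be its complement. Both sets are nonempty, because neither $W_i$ equals $W$. Suppose that a node $u$ has two neighbors $v,w$ on the other side. Then the rows of $O_{uv}$ and $O_{uw}$ both lie in $Z$. So does their difference $x_{q_{uv}}-x_{q_{uw}}$, which contradicts~\eqref{eq:diff}. Hence $(Y,\bar Y)$ is a matching cut.
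\end{proof}

\end{document}
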